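\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Sinit}{S_{\mathrm{init}}}
\newcommand{\Send}{S_{\mathrm{target}}}
\newcommand{\Tlower}{T_{\mathrm{lower}}}
\newcommand{\Tupper}{T_{\mathrm{upper}}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\overline{X}}
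\newcommand{\norm}[1]{\|#1\|}

\title{Critical windows for every sampler: sharp bounds for feature emergence along the probability flow ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{critical windows}, the ranges of noise levels at which a diffusion model settles a feature of its output. The master theorem of Li and Chen gives an interval $[\Tlower(\epsilon),\Tupper(\epsilon)]$ on which noising and then denoising one sub-population produces samples from a larger one. Li, Karan and Chen later removed its distributional assumptions and its dependence on the dimension. Both results are about the reverse SDE, and neither proof applies to deterministic samplers such as DDIM.

We prove the master theorem for every sampler between the reverse SDE and the probability flow ODE, with arbitrary mixture components and a dimension-free error bound. The only cost is that the interval is shortened by $e^{-1/\epsilon^2}$. We also prove that this cost is necessary. If two classes overlap by $\delta$ at time $t+s$, the worst-case error of the ODE started at time $t$ is of order $\min\{1,\delta\sqrt{\ln(1/s)}\}$ for small $\delta$ and $s$. In particular, in high dimension the ODE can send almost half of a class to the wrong class while the two are still almost perfectly distinguishable. Our upper bound extends to continuous features.
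\end{abstract}

\section{Introduction}

A diffusion model generates data by reversing a noising process. Experiments show that attributes of the output, such as its class or its background, are fixed during short stretches of the reversal \citep{ho,meng,raya,georgiev,biroli,sclocchi}. \citet{lichen} called these stretches \emph{critical windows} and located them rigorously for mixtures of strongly log-concave distributions. \citet{blink} extended the result to arbitrary mixtures, with an error bound independent of the dimension.

For Gaussian diffusions, these theorems describe one sampler, the reverse SDE. The same score function is often used instead in the probability flow ODE \citep{songsde}, which is the continuous-time form of DDIM \citep{ddim}, or in a sampler with an intermediate amount of noise \citep{karras}. All of these have the same marginal law at each noise level. A critical window, however, is a property of the \emph{joint} law of the noisy state and the output, and this depends on the sampler. Li and Chen point out that their experiment makes sense for an ODE, but their proof uses Girsanov's theorem and so needs noise. The proof of Li, Karan and Chen needs the output to be a draw from the posterior, which fails for a deterministic map. This leaves the following question:
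\begin{center}
\emph{Do deterministic samplers have the same critical windows as the reverse SDE?}
\end{center}
We show that they do up to an exponentially small margin, and that the margin cannot be removed. As in both earlier works, the score is exact and time is continuous.

\subsection{General framework}

Let $p=\sum_{i=1}^K w_ip^i$ be a mixture on $\R^d$, let $\overline W=\max_{i,j}w_i/w_j$, and let $\Sinit\subset\Send\subset[K]$. We draw a sample from the sub-mixture indexed by $\Sinit$, noise it for time $\hT$, and denoise it with the score of the whole mixture. The denoiser has a \emph{stochasticity} $\lambda\in[0,1]$, where $\lambda=1$ is the reverse SDE and $\lambda=0$ is the probability flow ODE. The \emph{error} is the total variation (TV) distance from the law of the output to the sub-mixture indexed by $\Send$.

We use the two critical times of \citet{lichen}. After $\Tlower(\epsilon)$, the noised initial and target sub-mixtures are within $\epsilon$ in TV. Before $\Tupper(\epsilon)$, each noised component in $\Send$ is at TV distance at least $1-\epsilon^2/2$ from each one outside it. Formal definitions are in Section~\ref{sec:framework}.

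\subsection{Our contributions}

\paragraph{A master theorem for every sampler.} Our main result assumes nothing about the components. They need not have densities or moments.

\begin{theorem}[Informal, see Theorem~\ref{thm:master} and Corollary~\ref{cor:window}]\label{thm:informal}
For every mixture and every stochasticity, the error is at most $6K\overline W\epsilon$ whenever
\[
\Tlower(\epsilon)\le\hT\le\Tupper(\epsilon)-e^{-1/\epsilon^2}.
\]
\end{theorem}

\noindent The formal bound does not involve $K$ or $\overline W$. It depends on the overlap between the target and the rest of the mixture, measured a time $s$ after $\hT$ and multiplied by about $\sqrt{\ln(1/s)}$. The margin $s$ can be dropped at the price of a factor $1/\lambda$, or of a factor of roughly $\sqrt{\ln d}$. We also prove a converse: once the overlap has grown, every sampler has large error.

\paragraph{The margin is necessary.} One might expect the dimension-free bound for the reverse SDE to hold for the ODE with no margin. It does not, and our dependence on $s$ is optimal.

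\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]
For all small $\delta$ and $s$, there is a balanced mixture of two components with $\TV(p^1_{1+s},p^2_{1+s})\ge1-\delta$ for which noising $p^1$ to time $1$ and denoising with the ODE has error $\Omega(\min\{1,\delta\sqrt{\ln(1/s)}\})$.
\end{theorem}

\noindent The reverse SDE has error at most $\delta$ on these mixtures. Taking $\delta=\epsilon^2/2$ shows that a guarantee of error $O(\epsilon)$ requires a margin of $e^{-O(1/\epsilon^2)}$, as in Theorem~\ref{thm:informal}.

\paragraph{Concrete windows and continuous features.} In Section~\ref{sec:instantiate} we give explicit windows for sub-Gaussian mixtures, valid for every sampler. We also show that every sampler preserves any square-integrable feature that can still be estimated at a slightly higher noise level. \citet{lichen} listed continuous features as an open direction.

\section{Related work}

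\paragraph{Comparison to \citet{lichen}.} We take the experiment and the critical times from this paper, along with the first step of the proof, which replaces $\Sinit$ by $\Send$ using data processing. Their master theorem treats $\lambda=1$ and smooth, strongly log-concave components. Its error is $\epsilon\sqrt{\overline W}K^2$ times a factor built from moments of the components and their scores, which grows polynomially with $d$. Theorem~\ref{thm:master}(a) implies their bound on their whole interval.

\paragraph{Comparison to \citet{blink}.} This is the strongest previous form of the master theorem that we know of. It is dimension-free, needs no log-concavity, and covers stochastic localization samplers in general, including autoregressive models, which we do not treat. At $\lambda=1$ our theorem is a mild variant of theirs. The new content is the range $\lambda<1$, where the sampler does not draw from the posterior and so falls outside their framework. Theorem~\ref{thm:lower} shows that a bound of their form is false at $\lambda=0$.

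\paragraph{Speciation and deterministic flows.} \citet{raya}, \citet{biroli} and \citet{achilli} predict the time of class commitment by methods of statistical physics. \citet{iguchi} prove concentration of the class posterior for Gaussian mixtures under the reverse SDE. For the ODE, \citet{wan} and \citet{cai} describe trajectories in terms of the geometry of the data, and \citet{ashiq} compare DDIM with DDPM on Gaussian mixtures. \citet{bozorgnia} asks how the basins of the ODE compare with the cells of the Bayes classifier. That paper shows that the basins carry the class masses and analyzes them for two and three atoms. Remark~\ref{rem:basins} gives a comparison for general data. Our hypothesis is statistical and allows the classes to be interleaved in any way.

\paragraph{Techniques.} The ODE defines the transport map of \citet{kimmilman}. Bochner's formula was used along the heat flow, for log-concave measures, by \citet{klartag}. We use only its classical Gaussian case \citep{bgl}. The $1/\lambda$ bound is an application of the forward--backward martingale decomposition of \citet{lyonszheng}. The lower bound uses the familiar fact that elements of a Wiener chaos can be close to Gaussian \citep{nourdin}.

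\section{Technical preliminaries}

\subsection{Probability and diffusion basics}

\paragraph{Notation.} We write $\gamma^d$ for the standard Gaussian measure, $\norm{\cdot}$ for the Euclidean or Frobenius norm, and $\norm{\cdot}_2$ for the $L^2$ norm of a random variable.

\paragraph{Samplers.} The forward process is $\D X_t=-X_t\,\D t+\sqrt2\,\D B_t$ with $X_0\sim p$, and $p_t$ is the law of $X_t$. A \emph{stochasticity} is a measurable function $\lambda:(0,\infty)\to[0,1]$ of the noise level. The $\lambda$-sampler started at noise level $\hT$ is
\begin{equation}\label{eq:sampler}
\D X^{\leftarrow}_r=\bigl\{X^{\leftarrow}_r+(1+\lambda)\nabla\ln p_{\hT-r}(X^{\leftarrow}_r)\bigr\}\,\D r+\sqrt{2\lambda}\,\D W_r,\qquad 0\le r<\hT,
\end{equation}
where $\lambda=\lambda(\hT-r)$ and $W$ is an independent Brownian motion. Its output is $\lim_{r\uparrow\hT}X^{\leftarrow}_r$.

\paragraph{Heat coordinates.} Multiply the state at noise level $t$ by $e^t$ and index it by $\tau=e^{2t}-1$. The forward process becomes $Z_\tau=X_0+B_\tau$ for a standard Brownian motion $B$, and has law $q_\tau=p*\cN(0,\tau\Id)$. With $a=e^{2\hT}-1$, the sampler becomes a process $Y_\tau$ that runs from $\tau=a$ down to $\tau=0$:
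\begin{equation}\label{eq:heat}
\D Y_{a-r}=\tfrac{1+\lambda}{2}\nabla\ln q_{a-r}(Y_{a-r})\,\D r+\sqrt\lambda\,\D W_r .
\end{equation}
The next lemma is standard \citep{haussmann,songsde}. Appendix~\ref{app:basics} checks that it needs no assumption on $p$.

\begin{lemma}\label{lem:basics}
Let $Y_a\sim q_a$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Equation~\eqref{eq:heat} has a unique solution, and its drift is almost surely integrable over $(0,a]$. The output $Y_0$ exists, and $Y_\tau\sim q_\tau$ for all $\tau\in[0,a]$.
\item Let $\lambda>0$ be constant and let $0<\eta<a$. Read in the direction of increasing $\tau$, the process $(Y_\tau)_{\tau\in[\eta,a]}$ solves $\D Y_\tau=-\frac{1-\lambda}{2}\nabla\ln q_\tau(Y_\tau)\,\D\tau+\sqrt\lambda\,\D\widetilde W_\tau$ for a Brownian motion $\widetilde W$.
\end{enumerate}
\end{lemma}

For smooth $f_\tau(y)$ and $0<\eta<a$, It\^o's formula gives
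\begin{equation}\label{eq:ito}
f_\eta(Y_\eta)-f_a(Y_a)=\int_\eta^a\Bigl(-\partial_\tau f_\tau+\tfrac{1+\lambda}{2}\nabla\ln q_\tau\cdot\nabla f_\tau+\tfrac\lambda2\Delta f_\tau\Bigr)(Y_\tau)\,\D\tau+M,
\end{equation}
where $M$ is a stochastic integral against $W$ with quadratic variation $\int_\eta^a\lambda\norm{\nabla f_\tau(Y_\tau)}^2\,\D\tau$. By Lemma~\ref{lem:basics}(i), we may take $\eta=0$ if $f$ is smooth up to $\tau=0$. We write
\[
L_\tau f\triangleq\Delta f+\nabla\ln q_\tau\cdot\nabla f .
\]

\subsection{Main framework: noising and denoising with a general sampler}\label{sec:framework}

Let $p=\sum_iw_ip^i$, where the $p^i$ are arbitrary probability measures on $\R^d$ and $w_i>0$. For nonempty $S\subset[K]$, let $p^S$ be the normalization of $\sum_{i\in S}w_ip^i$, and let $p^S_t$ be its law after noising for time $t$. Let $p_\lambda[S^{\langle\hT\rangle}]$ be the law of the output of \eqref{eq:sampler} when $X^{\leftarrow}_0\sim p^S_{\hT}$. For nonempty $\Sinit\subset\Send$ and $\hT>0$, we study
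\[
\err_\lambda(\hT)\triangleq\TV\bigl(p_\lambda[\Sinit^{\langle\hT\rangle}],\,p^{\Send}\bigr).
\]

\paragraph{Mixture model parameters.} Let $w=\sum_{i\in\Send}w_i$. Let $\chi\in\{0,1\}$ indicate that $X_0\sim p$ was drawn from a component in $\Send$. The \emph{gap} and the \emph{overlap} are
\[
\mathrm{gap}(t)\triangleq\TV(p_t^{\Sinit},p_t^{\Send}),\qquad
\alpha(t)\triangleq\frac1w\min_{g:\R^d\to\{0,1\}}\P[g(X_t)\ne\chi].
\]
Both are continuous for $t>0$. By data processing, the gap is nonincreasing and the overlap is nondecreasing. For two components of equal weight, one of which is the target, $\alpha(t)=1-\TV(p^1_t,p^2_t)$. In general,
\begin{equation}\label{eq:pairwise}
w\alpha(t)=\int\min\Bigl\{\sum_{i\in\Send}w_ip^i_t,\sum_{j\notin\Send}w_jp^j_t\Bigr\}\le\sum_{i\in\Send}\sum_{j\notin\Send}\int\min\{w_ip^i_t,w_jp^j_t\}.
\end{equation}
For $0<\epsilon<1$, the critical times of \citet{lichen} are
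\begin{align*}
\Tlower(\epsilon)&\triangleq\inf\{t\ge0:\mathrm{gap}(t)\le\epsilon\},\\
\Tupper(\epsilon)&\triangleq\sup\{t\ge0:\TV(p^i_t,p^j_t)\ge1-\epsilon^2/2\text{ for all }i\in\Send,\ j\notin\Send\}.
\end{align*}
Each summand on the right of \eqref{eq:pairwise} is at most $\overline Ww_i(1-\TV(p^i_t,p^j_t))$. Hence
\begin{equation}\label{eq:alphaupper}
\alpha(t)\le K\overline W\epsilon^2/2\qquad\text{for }0<t\le\Tupper(\epsilon).
\end{equation}

\section{Master theorem for every sampler}\label{sec:master}

\subsection{Main result and proof sketch}

\begin{theorem}\label{thm:master}
For every mixture $p$, all nonempty $\Sinit\subset\Send$, and every $\hT>0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every constant $\lambda\in(0,1]$,
\[
\err_\lambda(\hT)\le\mathrm{gap}(\hT)+\frac{1+\lambda}{2\lambda}\,\alpha(\hT).
\]
\item For every stochasticity $\lambda$, including $\lambda=0$, and every $s>0$,
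\[
\err_\lambda(\hT)\le\mathrm{gap}(\hT)+\Bigl(8+2\sqrt{\ln\bigl(1+\tfrac1{2s}\bigr)}\Bigr)\,\alpha(\hT+s).
\]
\item For every stochasticity $\lambda$ and every $\delta\in(0,1)$ with $\alpha(\hT)\le\delta$,
\[
\err_\lambda(\hT)\le\mathrm{gap}(\hT)+4\delta\Bigl(8+2\sqrt{\ln\bigl(1+d+2\ln\tfrac1{w\delta}\bigr)}\Bigr).
\]
\item Conversely, for every stochasticity $\lambda$,
\[
\err_\lambda(\hT)\ge\tfrac12\bigl(\alpha(\hT)-\alpha(0)\bigr)-\mathrm{gap}(\hT).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:window}
If $\Tlower(\epsilon)\le\hT\le\Tupper(\epsilon)-e^{-1/\epsilon^2}$, then $\err_\lambda(\hT)\le6K\overline W\epsilon$ for every stochasticity $\lambda$.
\end{corollary}

\begin{proof}
Take $s=e^{-1/\epsilon^2}\le\frac12$, so that $\ln(1+\frac1{2s})\le1/\epsilon^2$. Part (b) and \eqref{eq:alphaupper} bound the error by $\epsilon+(8+2/\epsilon)K\overline W\epsilon^2/2\le6K\overline W\epsilon$.
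\end{proof}

The main part is (b). Along the reverse SDE, the posterior probability of the target is a martingale. Along the ODE it has a drift, and a direct bound on that drift depends on the dimension. We therefore follow a different function. We fix the best classifier at the \emph{later} time $\hT+s$, and track the probability that it would accept the current state after further noising. Along every sampler, the drift of this function is a multiple of $L_\tau$ applied to it. The next lemma bounds that drift by the sensitivity of the classifier to the forward noise.

\begin{lemma}\label{lem:drift}
Let $0<a<b$ and $\Lambda=\ln\frac{b}{b-a}$. For bounded measurable $g:\R^d\to\R$, put $h_\tau=g*\cN(0,(b-\tau)\Id)$ and $\cV=\E\,\mathrm{Var}(g(Z_b)\mid Z_0)$. Then
\[
\int_0^b\E\norm{\nabla h_\tau(Z_\tau)}^2\,\D\tau\le\cV
\qquad\text{and}\qquad
\int_0^a\norm{L_\tau h_\tau(Z_\tau)}_2\,\D\tau\le(\pi+\sqrt\Lambda)\sqrt\cV .
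\]
\end{lemma}

\begin{proof}
The function $h$ satisfies $\partial_\tau h=-\frac12\Delta h$, and all its derivatives are bounded when $\tau$ is bounded away from $b$. So $h_\tau(Z_\tau)$ and $\nabla h_\tau(Z_\tau)$ are martingales on $[0,b)$. Put
\[
I_1(\tau)=\E\norm{\nabla h_\tau(Z_\tau)}^2,\qquad I_2(\tau)=\E\norm{\nabla^2h_\tau(Z_\tau)}^2 .
\]
The first martingale is closed by $g(Z_b)$, so It\^o's isometry gives $\int_0^bI_1\le\E(g(Z_b)-h_0(Z_0))^2=\cV$. For the second martingale it gives $I_1(\tau)=I_1(0)+\int_0^\tau I_2$. By monotonicity of $I_1$ and by Fubini's theorem, respectively,
\begin{equation}\label{eq:energy}
I_1(\tau)\le\frac{\cV}{b-\tau},\qquad\int_0^b(b-\tau)I_2(\tau)\,\D\tau\le\cV .
\end{equation}

Tweedie's formula $\nabla\ln q_\tau(Z_\tau)=-\E[B_\tau\mid Z_\tau]/\tau$ shows that
\[
L_\tau h_\tau(Z_\tau)=\E\bigl[\Delta h_\tau(Z_\tau)-\tau^{-1}B_\tau\cdot\nabla h_\tau(Z_\tau)\bigm|Z_\tau\bigr].
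\]
For $B\sim\cN(0,\tau\Id)$ and smooth $f$ with bounded derivatives, the Gaussian Bochner identity states that
\[
\E\bigl(\Delta f(B)-\tau^{-1}B\cdot\nabla f(B)\bigr)^2=\E\norm{\nabla^2f(B)}^2+\tau^{-1}\E\norm{\nabla f(B)}^2 .
\]
(For $\tau=1$ and a Hermite polynomial of degree $k$, it reads $k^2=k(k-1)+k$.) Apply Jensen's inequality, and then this identity conditionally on $Z_0$. The result is
\[
\norm{L_\tau h_\tau(Z_\tau)}_2\le\sqrt{I_2(\tau)}+\sqrt{I_1(\tau)/\tau}.
\]
By \eqref{eq:energy} and Cauchy--Schwarz, $\int_0^a\sqrt{I_2}\le\bigl(\cV\int_0^a\frac{\D\tau}{b-\tau}\bigr)^{1/2}=\sqrt{\cV\Lambda}$. By \eqref{eq:energy} again, $\int_0^a\sqrt{I_1/\tau}\le\sqrt\cV\int_0^b(\tau(b-\tau))^{-1/2}\,\D\tau=\pi\sqrt\cV$.
\end{proof}

We will mostly use $a=e^{2\hT}-1$ and $b=e^{2(\hT+s)}-1$. Then $a\le e^{-2s}b$, so
\begin{equation}\label{eq:Lambda}
\Lambda\le\ln\frac1{1-e^{-2s}}\le\ln\Bigl(1+\frac1{2s}\Bigr).
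\end{equation}

\subsection{Proof of Theorem~\ref{thm:master}}

By data processing, replacing $\Sinit$ by $\Send$ changes the output law by at most $\mathrm{gap}(\hT)$ in TV. So we may assume $\Sinit=\Send$ in all four parts.

Work in heat coordinates and start the sampler from $Y_a=Z_a$, with $W$ independent of $(\chi,Z)$. Given $\chi=1$, the output $Y_0$ has law $p_\lambda[\Send^{\langle\hT\rangle}]$. Let $\theta_\tau(y)=\P[\chi=1\mid Z_\tau=y]$. Given $\chi=1$, the variables $Y_\tau$ and $Z_\tau$ have densities $\E[\chi\mid Y_\tau=\cdot\,]/w$ and $\theta_\tau/w$ with respect to $q_\tau$. Therefore
\begin{equation}\label{eq:mismatch}
\begin{split}
\TV\bigl(\mathrm{law}(Y_\tau\mid\chi=1),\mathrm{law}(Z_\tau\mid\chi=1)\bigr)
&=\frac1{2w}\E\bigl|\E[\chi\mid Y_\tau]-\theta_\tau(Y_\tau)\bigr|\\
&\le\frac1{2w}\E|\chi-\theta_\tau(Y_\tau)| .
\end{split}
\end{equation}
At $\tau=0$ the left side is $\err_\lambda(\hT)$.

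\paragraph{Part (b).} Fix any $b>a$ and any classifier $g:\R^d\to\{0,1\}$, and let $\beta=\P[g(Z_b)\ne\chi]$. Define $h$, $\cV$ and $\Lambda$ as in Lemma~\ref{lem:drift}. We have $h_\tau(Z_\tau)=\E[g(Z_b)\mid\chi,Z_\tau]$. Also $|\chi-x|=\chi+(1-2\chi)x$ is affine in $x\in[0,1]$. It follows that
\[
\E|\chi-h_\tau(Z_\tau)|=\beta\quad\text{for }0\le\tau<b,\qquad\cV=\E\bigl[h_0(1-h_0)(Z_0)\bigr]\le\beta .
\]

Using Lemma~\ref{lem:drift} directly would give an error of order $\sqrt\beta$. To obtain order $\beta$, we compose $h$ with $\phi(x)=3x^2-2x^3$, which is flat at $0$ and $1$. For $x\in[0,1]$ we have $\phi(x)\in[0,1]$ and
\[
|\chi-\phi(x)|\le\tfrac98|\chi-x|,\qquad\phi'(x)^2\le9x(1-x)\le9|\chi-x|,\qquad|\phi''(x)|\le6 .
\]
Let $H_\tau=h_\tau(Y_\tau)$. It has the same law as $h_\tau(Z_\tau)$, so $\norm{\phi'(H_\tau)}_2\le3\sqrt\beta$. By \eqref{eq:ito} and $\partial_\tau h=-\frac12\Delta h$,
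\[
\phi(H_0)-\phi(H_a)=\int_0^a\Bigl(\tfrac{1+\lambda}2\phi'(H_\tau)\,L_\tau h_\tau(Y_\tau)+\tfrac\lambda2\phi''(H_\tau)\norm{\nabla h_\tau(Y_\tau)}^2\Bigr)\D\tau+M .
\]
The integrand of $M$ is bounded, so $\E[M\mid\chi,Y_a]=0$. Multiply by $1-2\chi$ and take expectations. Since $Y_\tau\sim q_\tau$, Cauchy--Schwarz and Lemma~\ref{lem:drift} give
\[
\E|\chi-\phi(H_0)|\le\E|\chi-\phi(H_a)|+3\sqrt\beta\,(\pi+\sqrt\Lambda)\sqrt\cV+3\cV\le\bigl(\tfrac98+3\pi+3\sqrt\Lambda+3\bigr)\beta .
\]
Next, $Y_0$ has the law of $Z_0$, so Jensen's inequality gives
\[
\E|\phi(H_0)-\theta_0(Y_0)|=\E|\phi(h_0(Z_0))-\theta_0(Z_0)|\le\E|\phi(h_0(Z_0))-\chi|\le\tfrac98\beta .
\]
Adding the last two bounds and using \eqref{eq:mismatch}, we obtain
\begin{equation}\label{eq:general}
\E|\chi-\theta_0(Y_0)|\le(15+3\sqrt\Lambda)\beta,\qquad\err_\lambda(\hT)\le(8+2\sqrt\Lambda)\frac\beta w .
\end{equation}
Take $b=e^{2(\hT+s)}-1$ and an optimal $g$, so that $\beta=w\alpha(\hT+s)$. Then \eqref{eq:Lambda} gives (b).

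\paragraph{Part (c).} Let $m=d+2\ln\frac1{w\delta}$ and $b=(1+1/m)a$, so that $\Lambda=\ln(1+m)$. Let $g$ be an optimal classifier at time $a$. The ratio of the density of $B_b$ to that of $B_a$ at a point $z$ is at most $\exp(\norm z^2/(2mb))$. This is at most $e$ when $\norm z^2\le2mb$. By Markov's inequality applied to $\exp(\norm{B_b}^2/(4b))$,
\[
\P\bigl[\norm{B_b}^2>2mb\bigr]\le2^{d/2}e^{-m/2}\le w\delta .
\]
The noise is independent of $(\chi,Z_0)$, so $\beta=\P[g(Z_b)\ne\chi]\le e\,w\alpha(\hT)+w\delta\le4w\delta$. Now apply \eqref{eq:general}.

\paragraph{Part (a).} Here we follow the posterior itself. Both $q_\tau$ and $\theta_\tau q_\tau$ solve the heat equation, so $\partial_\tau\theta=\frac12\Delta\theta+\nabla\ln q\cdot\nabla\theta$. Fix $\eta\in(0,a)$ and put
\[
U=\theta_a(Y_a)-\theta_\eta(Y_\eta),\qquad A=\frac12\int_\eta^aL_\tau\theta_\tau(Y_\tau)\,\D\tau,\qquad v(\tau)=\E\bigl[\theta_\tau(1-\theta_\tau)(Z_\tau)\bigr].
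\]
Apply It\^o's formula in each direction of time, using \eqref{eq:ito} and Lemma~\ref{lem:basics}(ii):
\begin{equation}\label{eq:twoway}
-U=M-(1-\lambda)A,\qquad U=\widetilde M+(1+\lambda)A .
\end{equation}
The stochastic integrals $M$ and $\widetilde M$ both have expected quadratic variation $\lambda Q$, where $Q=\int_\eta^a\E\norm{\nabla\theta_\tau(Z_\tau)}^2\,\D\tau$ does not depend on $\lambda$. To compute $Q$, take $\lambda=1$. Then $\theta_\tau(Y_\tau)$ is a bounded martingale as $\tau$ decreases, with mean $w$, so
\[
Q=\E\,\theta_\eta(Z_\eta)^2-\E\,\theta_a(Z_a)^2=v(a)-v(\eta).
\]
Eliminating $A$ from \eqref{eq:twoway} gives $-2\lambda U=(1+\lambda)M+(1-\lambda)\widetilde M$. Hence $\E U^2\le Q/\lambda$.

We have $\E[\chi\mid Y_a,Y_\eta]=\theta_a(Y_a)$ and $x(1-y)+y(1-x)=(x-y)^2+x(1-x)+y(1-y)$. Therefore
\[
\E|\chi-\theta_\eta(Y_\eta)|=\E U^2+v(a)+v(\eta)\le\Bigl(1+\frac1\lambda\Bigr)v(a)\le\Bigl(1+\frac1\lambda\Bigr)w\alpha(\hT),
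\]
where the last step uses $w\alpha(\hT)=\E\min\{\theta_a,1-\theta_a\}(Z_a)$. Insert this into \eqref{eq:mismatch} and let $\eta\downarrow0$. Since TV is lower semicontinuous under weak convergence, (a) follows.

\paragraph{Part (d).} Let $\vartheta=\E[\chi\mid Y_0]$. The output is computed from $Z_a$ and independent randomness, so it cannot predict $\chi$ better than $Z_a$ does. Thus $\E\min\{\vartheta,1-\vartheta\}\ge w\alpha(\hT)$. On the other hand, $\E\min\{\theta_0,1-\theta_0\}(Y_0)=w\alpha(0)$. The map $x\mapsto\min\{x,1-x\}$ is $1$-Lipschitz, so $\E|\vartheta-\theta_0(Y_0)|\ge w(\alpha(\hT)-\alpha(0))$. The equality in \eqref{eq:mismatch} gives (d). \qed

\begin{remark}[Basins and Bayes cells]\label{rem:basins}
Suppose $\alpha(0)=0$, so that $\chi=\mathbf 1_E(X_0)$ for a set $E$. Consider the basin of $E$, meaning the points at noise level $\hT$ that the ODE carries into $E$, and the Bayes cell $\{x:\P[\chi=1\mid X_{\hT}=x]>\frac12\}$. By the first bound in \eqref{eq:general} and a union bound, their symmetric difference has $p_{\hT}$-measure at most $\bigl(16+3\sqrt{\ln(1+1/(2s))}\bigr)\,w\alpha(\hT+s)$ for every $s>0$.
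\end{remark}

\section{Tightness of the master theorem}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $\delta,s\in(0,c)$, there are a dimension $d$ and a mixture $p=\frac12p^1+\frac12p^2$ on $\R^d$ such that, with $\Sinit=\Send=\{1\}$,
\[
\alpha(1+s)\le\delta\qquad\text{and}\qquad\err_0(1)\ge c\min\bigl\{1,\delta\sqrt{\ln(1/s)}\bigr\}.
\]
If $s$ is small enough in terms of $\delta$, the mixture also satisfies $\err_0(1)\ge\frac12-\delta$.
\end{theorem}

The idea is easiest to see with anisotropic noise. Suppose the data is spread widely over a hyperplane in $\R^N$, and that the $N$ coordinates receive unit noise one after another. The forward process moves the coordinates independently, so their normalized sum moves by $O(1)$. The ODE has no fresh randomness. It moves every coordinate by a multiple of the same quantity, the normalized signed distance to the hyperplane, so the normalized sum moves by order $\sqrt N$. Classes that are wide slabs in this sum survive the noise but are mixed by the ODE.

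To realize this with isotropic noise, we use polynomials of degrees $1,2,4,\ldots$ as the coordinates. A polynomial of degree $k$ decorrelates at rate $k$, so about $\log_2(1/s)$ of them fit within a margin $s$.

\subsection{The construction}

Fix $s\le\frac12$ and let $N=1+\lfloor\log_2(1/s)\rfloor\ge2$. Let $k_i=2^{i-1}$ for $i\in[N]$, so that $k_N\le1/s$. Define
\begin{gather*}
\Gamma=\mathrm{diag}(k_1,\ldots,k_N),\qquad D_t=e^{2(t-1)\Gamma},\qquad\nu=(\sqrt{k_1},\ldots,\sqrt{k_N}),\qquad u=N^{-1/2}(1,\ldots,1),\\
\psi(t)=\nu^\top D_t\nu,\qquad G_t=\Gamma D_t\,\nu\nu^\top/\psi(t).
\end{gather*}
In the picture above, $\nu$ is normal to the hyperplane, $D_t$ is the covariance of the noise, and $\dot v=G_tv$ is the probability flow.

\begin{lemma}\label{lem:linear}
There is a number $J\ge\sqrt N/12$ such that every solution of $\dot v_t=G_tv_t$ satisfies $u\cdot(v_1-v_0)=J\,\nu\cdot v_0/\sqrt{\psi(0)}$.
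\end{lemma}

\begin{proof}
We have $\frac{\D}{\D t}\,\nu\cdot v_t=\frac{\psi'(t)}{2\psi(t)}\,\nu\cdot v_t$, so $\nu\cdot v_t/\sqrt{\psi(t)}$ is constant. This gives the identity, with
\[
J=\frac1{\sqrt N}\sum_{i=1}^N\int_0^1\frac{k_i^{3/2}e^{-2k_ir}}{\sqrt{\psi(1-r)}}\,\D r .
\]
The intervals $(k_i/2,k_i]$ are disjoint, so $\psi(1-r)=\sum_ik_ie^{-2k_ir}\le2\int_0^\infty e^{-2kr}\,\D k=1/r$. Each integral in $J$ is therefore at least $\int_0^{k_i}\sqrt x\,e^{-2x}\,\D x\ge\frac23e^{-2}>\frac1{12}$.
\end{proof}

For a distribution $p$, let $(\bX_t)_{t\in[0,1]}$ be the trajectory of the ODE started from $\bX_1=X_1$ and indexed by noise level. Thus $\bX_t\sim p_t$, and $\bX_0$ is the output. The next lemma embeds the linear flow in the standard forward process. Its proof is in Appendix~\ref{app:embed}.

\begin{lemma}\label{lem:embed}
Fix $s\le\frac12$ and $\ell>0$. There is a sequence of distributions $p$ on spaces $\R^d$, with polynomial maps $F:\R^d\to\R^N$, such that the maps $V_t=D_t^{1/2}F$ have the following properties along the sequence.
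\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The law of $u\cdot V_0(X_0)$ is symmetric and has no atoms.
\item For $t\in\{1,1+s\}$, the triple
\[
\Bigl(u\cdot V_0(X_0)\bmod2\ell,\quad\nu\cdot V_0(X_0)/\sqrt{\psi(0)},\quad u\cdot V_t(X_t)-u\cdot V_0(X_0)\Bigr)
\]
converges in law to a triple $(\Theta,\xi,\zeta_t)$ of independent variables. Here $\Theta$ is uniform on $\R/2\ell\mathbb Z$, $\xi\sim\cN(0,1)$, and $\zeta_t\sim\cN(0,\sigma_t^2)$ with $\sigma_t^2=u^\top(D_t-D_0)u$.
\item $\E\int_0^1\bigl\|\frac{\D}{\D t}[V_t(\bX_t)]-G_tV_t(\bX_t)\bigr\|\,\D t\to0$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Apply Lemma~\ref{lem:embed} with $\ell=6/\delta$. Let $E_t=\{y:u\cdot V_t(y)\bmod2\ell\in(0,\ell)\}$. By (i), $p(E_0)=\frac12$. Let $p^1$ and $p^2$ be $p$ conditioned on $E_0$ and on its complement, so that $\chi=\mathbf 1_{E_0}(X_0)$.

Define $\kappa(x)=\E\,\mathrm{dist}(x\xi,2\mathbb Z)$ for $x>0$. This function is continuous and positive, with $\kappa(x)\le x$. Moreover $\kappa(x)/x\to\sqrt{2/\pi}$ as $x\to0$, and $\kappa(x)\to\frac12$ as $x\to\infty$. Hence $\kappa(x)\ge c_0\min\{1,x\}$ for a universal $c_0>0$. A rotation of $\R/2\ell\mathbb Z$ by $z$ moves an arc of length $\mathrm{dist}(z,2\ell\mathbb Z)$ into $(0,\ell)$, and an arc of the same length out of it. So for $\sigma>0$,
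\begin{equation}\label{eq:circle}
\P[\Theta\notin(0,\ell),\ \Theta+\sigma\xi\in(0,\ell)]=\P[\Theta\in(0,\ell),\ \Theta+\sigma\xi\notin(0,\ell)]=\tfrac12\kappa(\sigma/\ell).
\end{equation}
These events have null boundaries, so their probabilities pass to the limit in (ii).

\paragraph{The classes stay distinguishable.} Since $k_Ns\le1$, we have $\sigma_{1+s}\le e$. Using $\mathbf 1_{E_{1+s}}$ as a classifier,
\[
\alpha(1+s)\le2\,\P[\mathbf 1_{E_{1+s}}(X_{1+s})\ne\chi]\longrightarrow2\kappa(\sigma_{1+s}/\ell)\le2e/\ell<\delta .
\]

\paragraph{The ODE mixes them.} By Lemma~\ref{lem:basics}(i), the path $t\mapsto V_t(\bX_t)$ is absolutely continuous on $[0,1]$. The matrices $G_t$ are bounded and do not change along the sequence. So (iii), Gr\"onwall's inequality and Lemma~\ref{lem:linear} give
\[
u\cdot V_1(\bX_1)-u\cdot V_0(\bX_0)-J\,\nu\cdot V_0(\bX_0)/\sqrt{\psi(0)}\longrightarrow0\quad\text{in }L^1 .
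\]
Since $\bX_0\sim p$, property (ii) and \eqref{eq:circle} give $\P[\bX_0\notin E_0,\ \bX_1\in E_1]\to\frac12\kappa(J/\ell)$. Now use $p^1(E_0)=1$ and $\bX_1=X_1$:
\begin{align*}
\err_0(1)&\ge2\,\P[X_0\in E_0,\ \bX_0\notin E_0]\\
&\ge2\,\P[\bX_0\notin E_0,\ \bX_1\in E_1]-2\,\P[X_0\notin E_0,\ X_1\in E_1]\longrightarrow\kappa(J/\ell)-\kappa(\sigma_1/\ell).
\end{align*}
We have $\sigma_1\le1$. Far enough along the sequence, therefore, $\alpha(1+s)\le\delta$ and
\[
\err_0(1)\ge\kappa(J\delta/6)-\delta/5,\qquad\text{where }J\ge\tfrac1{12}\sqrt{\ln(1/s)} .
\]
The first term is at least $c_0\min\{1,\delta\sqrt{\ln(1/s)}/72\}$. When $\delta$ and $s$ are below a universal constant, $\delta/5$ is at most half of this, which proves the first claim. The second claim follows because $\kappa(J\delta/6)\to\frac12$ as $s\to0$. \qed

\section{Instantiating the master theorem}\label{sec:instantiate}

\subsection{Mixtures of sub-Gaussian components}

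Suppose each $p^i$ has mean $\mu_i$ and, after centering, is sub-Gaussian with variance proxy $\sigma^2\ge1$. Let $\mathrm W_1$ be the Wasserstein-$1$ distance, and put
\[
\omega=\max_{i\in\Sinit,\,j\in\Send}\mathrm W_1(p^i,p^j),\qquad\Delta_*=\min_{i\in\Send,\,j\notin\Send}\norm{\mu_i-\mu_j}.
\]

\begin{corollary}\label{cor:subgaussian}
Let $0<\epsilon<1$. For every stochasticity $\lambda$, we have $\err_\lambda(\hT)\le11\epsilon$ whenever
\[
\frac12\ln\Bigl(1+\frac{\omega^2}{\epsilon^2}\Bigr)\le\hT\le\ln\frac{\Delta_*}{\sigma}-\frac12\ln\Bigl(8\ln\frac K{w\epsilon}\Bigr)-\frac12 .
\]
\end{corollary}

\begin{proof}
We have $\TV(\cN(x,\tau\Id),\cN(y,\tau\Id))\le\norm{x-y}/\sqrt\tau$. By convexity, $\mathrm{gap}(\hT)\le\omega/\sqrt{e^{2\hT}-1}\le\epsilon$.

Each $p^i_t$ has variance proxy at most $\sigma^2$. For $i\in\Send$ and $j\notin\Send$, test $p^i_t$ against $p^j_t$ with the hyperplane bisecting their means. Each error probability is at most $\exp(-e^{-2t}\Delta_*^2/(8\sigma^2))$. The sum of $w_i+w_j$ over such pairs is at most $K$, so \eqref{eq:pairwise} gives $\alpha(t)\le\frac Kw\exp(-e^{-2t}\Delta_*^2/(8\sigma^2))$. Thus $\alpha(\hT+\frac12)\le\epsilon$. Apply Theorem~\ref{thm:master}(b) with $s=\frac12$, noting that $8+2\sqrt{\ln2}\le10$.
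\end{proof}

The hyperplane test is standard, and it avoids the $\ln\sqrt d$ term in the corresponding estimate of \citet{lichen}. Applying the corollary to each set in a chain $\Sinit\subset S_1\subset S_2\subset\cdots$ carries their picture of hierarchical sampling over to every $\lambda$, with the same intervals for all samplers.

\subsection{Continuous features}

A \emph{feature} is a map $f\in L^2(p;\R^m)$, such as a color or an embedding. Let
\[
\mmse_f(t)=\E\bigl\|f(X_0)-\E[f(X_0)\mid X_t]\bigr\|^2 .
\]

\begin{theorem}\label{thm:features}
Let $X_0\sim p$, and let $X'$ be the output of any $\lambda$-sampler started from $X_{\hT}$. For every feature $f$ and every $s>0$,
\[
\mmse_f(\hT)\le\E\norm{f(X')-f(X_0)}^2\le\Bigl(7+\sqrt{\ln\bigl(1+\tfrac1{2s}\bigr)}\Bigr)^2\mmse_f(\hT+s).
\]
\end{theorem}

\begin{proof}
The first inequality holds because $f(X')$ is a randomized estimator based on $X_{\hT}$. For the second, we may assume that $f$ is scalar, by summing over coordinates. We may also assume that $f$ is bounded, because $X'\sim p$ makes both sides continuous on $L^2(p)$.

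Let $\mu=\mmse_f(\hT+s)$ and $b=e^{2(\hT+s)}-1$. Apply Lemma~\ref{lem:drift} to $g(y)=\E[f(Z_0)\mid Z_b=y]$. Then $\cV\le\mu$, and Jensen's inequality gives $\norm{h_\tau(Z_\tau)-f(Z_0)}_2\le\sqrt\mu$ for all $\tau<b$. By \eqref{eq:ito}, the drift of $h_\tau(Y_\tau)$ is $\frac{1+\lambda}2L_\tau h_\tau$. The two bounds of Lemma~\ref{lem:drift} control the drift and the martingale part, and give
\[
\norm{h_0(Y_0)-h_a(Y_a)}_2\le(\pi+\sqrt\Lambda+1)\sqrt\mu .
\]
Now write
\[
f(Y_0)-f(Z_0)=[f(Y_0)-h_0(Y_0)]+[h_0(Y_0)-h_a(Y_a)]+[h_a(Z_a)-f(Z_0)].
\]
Since $Y_0\sim p$, the first and third brackets each have $L^2$ norm at most $\sqrt\mu$. The total is at most $(3+\pi+\sqrt\Lambda)\sqrt\mu$, and \eqref{eq:Lambda} finishes the proof.
\end{proof}

\section{Conclusion}

The critical times of \citet{lichen} govern every sampler between the reverse SDE and the probability flow ODE, for arbitrary data in any dimension. The deterministic sampler needs the classes to remain distinguishable for a short additional time $s$. Its worst-case error exceeds their overlap by a factor of order $\sqrt{\ln(1/s)}$, until the error becomes constant.

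\paragraph{Limitations and future directions.} Theorem~\ref{thm:lower} shows that the bound in Theorem~\ref{thm:master}(c) must depend on $d$. Our construction does not quantify the dimension, and we do not know whether $\sqrt{\ln d}$ is the right order. We also do not know whether the factor $1/\lambda$ in part (a) is optimal. The two components in the construction are far from log-concave, so the margin may be unnecessary for a bounded number of log-concave components. Finally, we do not treat score error or discretization.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:basics}}\label{app:basics}

(i) Choose $R$ with $p(\{\norm x\le R\})\ge\frac12$. By Jensen's inequality and Bayes' rule,
\[
\exp\Bigl(\frac{\E[\norm{B_\tau}^2\mid Z_\tau=y]}{2\tau}\Bigr)\le\E\bigl[e^{\norm{B_\tau}^2/(2\tau)}\bigm|Z_\tau=y\bigr]=\frac{(2\pi\tau)^{-d/2}}{q_\tau(y)}\le2\exp\Bigl(\frac{(\norm y+R)^2}{2\tau}\Bigr).
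\]
By Tweedie's formula, the smooth field $\nabla\ln q_\tau$ therefore has linear growth, uniformly for $\tau$ in compact subsets of $(0,\infty)$. So \eqref{eq:heat} has a unique strong solution for $\tau\in(0,a]$, which is also unique in law. Tweedie's formula also gives
\begin{equation}\label{eq:integrable}
\int_0^a\E_{q_\tau}\norm{\nabla\ln q_\tau}\,\D\tau\le\int_0^a\sqrt{d/\tau}\,\D\tau<\infty .
\end{equation}
The curve $r\mapsto q_{a-r}$ solves the Fokker--Planck equation of \eqref{eq:heat}, because
\[
-\tfrac12\Delta q=-\nabla\cdot\bigl(\tfrac{1+\lambda}2\,q\nabla\ln q\bigr)+\tfrac\lambda2\Delta q .
\]
We use the superposition principle \citep[Theorem~2.5]{trevisan}. It says that if a weakly continuous curve of probability measures solves a Fokker--Planck equation whose coefficients are integrable against the curve, then it is the curve of marginals of a solution to the associated martingale problem. By uniqueness in law, $Y_\tau\sim q_\tau$ for $\tau>0$. Then \eqref{eq:integrable} shows that the drift is almost surely integrable. So $Y_0$ exists and has law $p$.

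(ii) Let $\mathbf W$ be the $\sigma$-finite law of $\sqrt\lambda$ times a Brownian motion on $[\eta,a]$, started from Lebesgue measure. It is invariant under time reversal. Girsanov's formula is valid for drifts of linear growth \citep[Corollary~3.5.16]{karatzas}. Apply it to \eqref{eq:heat} started from $q_a$, and to the SDE in (ii) started from $q_\eta$. In each case, remove the stochastic integral by It\^o's formula for $\ln q_\tau$, using $\partial_\tau\ln q=\frac12(\Delta\ln q+\norm{\nabla\ln q}^2)$. Both path laws then have the same density with respect to $\mathbf W$, namely
\[
q_\eta(y_\eta)^{\frac{1+\lambda}{2\lambda}}\;q_a(y_a)^{-\frac{1-\lambda}{2\lambda}}\;\exp\Bigl(\frac{1-\lambda^2}{4\lambda}\int_\eta^a\bigl(\Delta\ln q_\tau+\tfrac12\norm{\nabla\ln q_\tau}^2\bigr)(y_\tau)\,\D\tau\Bigr).
\]
Hence they coincide. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

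Throughout, $s$, $\ell$ and $N$ are fixed. Consider the process $\D U_t=-\Gamma U_t\,\D t+\sqrt{2\Gamma}\,\D B_t$ on $\R^N$, with semigroup $Q_t$. It is reversible with respect to $\gamma^N$. So if $U_0$ has density $r$ with respect to $\gamma^N$, then $U_t$ has density $Q_tr$. Put $\widetilde U_t=D_t^{1/2}U_t$. Then $\widetilde U_t-\widetilde U_0\sim\cN(0,D_t-D_0)$, independently of $U_0$.

Let $\Xi_t=\Gamma-D_t^{-1/2}G_tD_t^{1/2}$, and define the seminorm
\[
\cD(r)=\int_0^1\!\!\int\bigl\|Q_tr(x)\,\Xi_tx-\Gamma\nabla Q_tr(x)\bigr\|\,\gamma^N(\D x)\,\D t .
\]
Steps 1 and 2 find a regular density $r$ for which $\cD(r)$ is small. Step 3 lifts it to high dimension, where $\cD(r)$ controls the quantity in (iii).

\paragraph{Step 1: a Gaussian spread along the hyperplane.} Let $\Pi$ be the orthogonal projection onto $\nu^\perp$. For $R>0$, take $\widetilde U_0=R\,\Pi g+D_0^{1/2}g'$, where $g$ and $g'$ are independent standard Gaussian vectors. Let $r^R$ be the density of $U_0$ with respect to $\gamma^N$.

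The variable $\nu\cdot\widetilde U_0/\sqrt{\psi(0)}$ is standard Gaussian and depends only on $g'$. Since $N\ge2$, the vector $u$ is not parallel to $\nu$, so $\Pi u\ne0$. Given $g'$, the variable $u\cdot\widetilde U_0$ is Gaussian with variance $R^2\norm{\Pi u}^2$, so its law modulo $2\ell$ tends to the uniform law as $R\to\infty$. Thus (ii) holds in this limit, with $\widetilde U_t$ in place of $V_t(X_t)$.

Next, $\widetilde U_t\sim\cN(0,C_t)$ with $C_t=R^2\Pi+D_t$. Hence $\nabla\ln Q_tr^R(x)=x-D_t^{1/2}C_t^{-1}D_t^{1/2}x$, and
\[
\Xi_tU_t-\Gamma\nabla\ln Q_tr^R(U_t)=\Gamma D_t^{1/2}\,\Omega_t\,\widetilde U_t,\qquad\text{where }\Omega_t=C_t^{-1}-\frac{\nu\nu^\top}{\psi(t)} .
\]
Since $\nu^\top C_t\nu=\psi(t)$, we have $\Omega_tC_t\Omega_t=\Omega_t$. So $\E\norm{\Omega_t\widetilde U_t}^2=\mathrm{tr}\,\Omega_t$, and
\[
\cD(r^R)\le k_N\int_0^1\sqrt{\mathrm{tr}\,\Omega_t}\,\D t .
\]
For each $x$, the quantity $x^\top C_t^{-1}x=\sup_z\{2x\cdot z-z^\top D_tz-R^2\norm{\Pi z}^2\}$ decreases as $R\to\infty$ to the supremum over $z\in\R\nu$, which is $(x\cdot\nu)^2/\psi(t)$. So $\mathrm{tr}\,\Omega_t\to0$. Also $\mathrm{tr}\,\Omega_t\le\mathrm{tr}\,D_0^{-1}$. By dominated convergence, $\cD(r^R)\to0$.

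\paragraph{Step 2: truncation.} Fix $R$. The function $r^R$ is a ratio of nondegenerate Gaussian densities, so it lies in $L^\varrho(\gamma^N)$ for some $\varrho>1$. We check that $\cD$ is continuous on this space. Mehler's formula and Gaussian integration by parts give
\[
\partial_iQ_tr(x)=(e^{2k_it}-1)^{-1/2}\,\E\Bigl[g_i\;r\bigl(e^{-t\Gamma}x+(\Id-e^{-2t\Gamma})^{1/2}g\bigr)\Bigr],\qquad g\sim\gamma^N .
\]
By H\"older's inequality, $\norm{\partial_iQ_tr}_{L^1(\gamma^N)}\le C_\varrho\,t^{-1/2}\norm r_{L^\varrho(\gamma^N)}$. The other term in $\cD$ is handled by H\"older's inequality and the fact that $Q_t$ is a contraction on $L^\varrho(\gamma^N)$. So $\cD(r)\le C\norm r_{L^\varrho(\gamma^N)}$.

Multiply $r^R$ by even smooth cutoffs that increase to $1$, and normalize. This gives even densities $r\in C_c^\infty(\R^N)$ converging to $r^R$ in $L^\varrho(\gamma^N)$. Along them $\cD(r)\to\cD(r^R)$, and the law of the process $U$ converges in TV.

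\paragraph{Step 3: lifting to isotropic noise.} Fix such an $r$. Constants in this step may depend on $r$ and $N$, but not on $n$. Let $d=n\sum_ik_i$, with coordinates $y_{ijl}$ for $i\in[N]$, $j\in[n]$ and $l\in[k_i]$. Define
\[
F_i(y)=\frac1{\sqrt n}\sum_{j=1}^n\prod_{l=1}^{k_i}y_{ijl},\qquad p(\D y)=\frac1{c_n}\,r(F(y))\,\gamma^d(\D y),
\]
where $c_n$ is the normalizing constant. Negating every coordinate $y_{ij1}$ negates $F$ and preserves $p$. Also $u\cdot V_0$ is a nonconstant polynomial, so its level sets are null. This proves (i).

Suppose for a moment that $X_0\sim\gamma^d$. Then $(F(X_0),F(X_t))$ is a normalized sum of $n$ independent, identically distributed, centered vectors. Its covariance is determined by $\E F_i(X_0)F_{i'}(X_t)=e^{-k_it}\mathbf 1\{i=i'\}$ for $t\ge0$. By the central limit theorem, it converges in law to $(U_0,U_t)$ with $U_0\sim\gamma^N$. Now reweight by the bounded continuous function $r$ of the first entry. We find that $c_n\to1$, and that for $X_0\sim p$,
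\begin{equation}\label{eq:clt}
(V_0(X_0),V_t(X_t))\longrightarrow(\widetilde U_0,\widetilde U_t)\quad\text{in law as }n\to\infty,\qquad\text{where }U_0\sim r\gamma^N .
\end{equation}

It remains to control the ODE. Let $\cA=\Delta-y\cdot\nabla$ be the generator of the forward process, and write $\norm\cdot_2$ for the norm of $L^2(\gamma^d)$. Each $F_i$ is harmonic and homogeneous of degree $k_i$, and different $F_i$ use disjoint coordinates. Moreover, $\norm{\nabla F_i}^2$ is an average of $n$ independent copies of a variable with mean $k_i$ and finite variance. Therefore
\begin{equation}\label{eq:chaos}
\cA F_i=-k_iF_i,\qquad\nabla F_i\cdot\nabla F_{i'}=0\ \ (i\ne i'),\qquad\bigl\|\,\norm{\nabla F_i}^2-k_i\bigr\|_2\le Cn^{-1/2}.
\end{equation}
Let $\rho_t=e^{t\cA}(r\circ F)$, so that $p_t=\rho_t\gamma^d/c_n$. We compare $\rho_t$ with $f_t=(Q_tr)\circ F$. By the chain rule and \eqref{eq:chaos},
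\[
\eta_t\triangleq(\cA-\partial_t)f_t=\sum_i\bigl(\norm{\nabla F_i}^2-k_i\bigr)\,(\partial_i^2Q_tr)\circ F .
\]
By Mehler's formula, $Q_tr$ and each of its spatial derivatives are bounded uniformly in $t$. So $\norm{\eta_t}_2\le Cn^{-1/2}$. The difference $z_t=\rho_t-f_t$ solves $\partial_tz_t=\cA z_t+\eta_t$ with $z_0=0$. Its derivatives grow at most polynomially, so we may integrate by parts to get
\[
\frac12\frac{\D}{\D t}\norm{z_t}_2^2+\norm{\nabla z_t}_2^2\le\norm{z_t}_2\norm{\eta_t}_2 .
\]
Consequently
\begin{equation}\label{eq:close}
\sup_{t\le1}\norm{z_t}_2^2+\int_0^1\norm{\nabla z_t}_2^2\,\D t\le C/n .
\end{equation}

Indexed by noise level, the ODE is $\frac{\D}{\D t}\bX_t=-\nabla\ln\rho_t(\bX_t)$. Writing $\nabla F$ for the $N\times d$ Jacobian, we get
\[
\frac{\D}{\D t}[V_t(\bX_t)]-G_tV_t(\bX_t)=D_t^{1/2}\bigl(\Xi_tF-\nabla F\,\nabla\ln\rho_t\bigr)(\bX_t).
\]
Since $D_t\preceq\Id$ for $t\le1$ and $\bX_t\sim p_t$, the quantity in (iii) is at most
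\[
\frac1{c_n}\int_0^1\!\!\int\bigl\|\rho_t\,\Xi_tF-\nabla F\,\nabla\rho_t\bigr\|\,\D\gamma^d\,\D t .
\]
The norms $\norm F_2$ and $\norm{\nabla F}_2$ do not depend on $n$. By Cauchy--Schwarz and \eqref{eq:close}, replacing $\rho_t$ by $f_t$ changes the double integral by $O(n^{-1/2})$. The $i$-th entry of $\nabla F\,\nabla f_t$ is $\norm{\nabla F_i}^2\,(\partial_iQ_tr)\circ F$. By \eqref{eq:chaos}, replacing $\norm{\nabla F_i}^2$ by $k_i$ costs another $O(n^{-1/2})$. What remains is $\E_{\gamma^d}\Phi(F)$, where
\[
\Phi(x)=\int_0^1\bigl\|Q_tr(x)\,\Xi_tx-\Gamma\nabla Q_tr(x)\bigr\|\,\D t .
\]
The function $\Phi$ is continuous with linear growth. Under $\gamma^d$, the vector $F$ converges in law to $\gamma^N$ and has second moment $N$. So $\E_{\gamma^d}\Phi(F)\to\cD(r)$. Thus the quantity in (iii) has limit superior at most $\cD(r)$ as $n\to\infty$.

\paragraph{Choosing the sequence.} Fix a metric for convergence in law and a tolerance $\varepsilon>0$. Choose $R$ large by Step 1, then $r$ close to $r^R$ by Step 2, and then $n$ large by Step 3 and \eqref{eq:clt}. The resulting pair $(p,F)$ satisfies (i), its two triples in (ii) are within $\varepsilon$ of their stated limits, and the quantity in (iii) is at most $\varepsilon$. Letting $\varepsilon\to0$ gives the sequence. \qed

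\end{document}
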